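# The Number of Generalized Ridge Fits Needed to Approximate the Nuclear-Norm Estimator of a Wide Coefficient Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract**

When the explanatory variables are orthogonal, an optimized adaptive-Lasso estimator coincides with an optimized generalized ridge (GR) estimator. We ask how many GR fits are needed without orthogonality, and answer this for the matrix version of the Lasso, in which a $k\times p$ coefficient matrix ($k\le p$) is penalized by its nuclear norm. The procedures considered access the design only through exact GR fits and gradients. For any fixed accuracy, measured relative to a given upper bound on the minimum, we give a deterministic procedure that uses $O(k^{1/3}\log^{2/3}p+\log p)$ fits. Our main result is that, for $p=2k^{100}$ and large $k$, order $k^{1/3}$ fits are necessary. This holds even if the procedure is randomized, uses arbitrary positive semidefinite ridge matrices, and has unlimited computing power. Thus the cube-root rate of iteratively reweighted least squares is optimal for this problem, up to a logarithmic factor.

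**Key words:** Adaptive-Lasso, Generalized ridge regression, Iteratively reweighted least squares, Nuclear norm, Oracle complexity, Randomized procedure.

## 1. Introduction

Consider a linear regression whose coefficients form a $k\times p$ matrix $B$, where $k\le p$. Put $d=kp$ and identify $\mathbb R^{k\times p}$ with $\mathbb R^d$. We write $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for the Euclidean (Frobenius) inner product and norm, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_*$ for the nuclear norm. Let $y$ be the response vector and $X$ an $n\times d$ matrix of explanatory variables, with $G=X'X$ positive definite. If $\hat B$ is the least-squares estimator, the residual sum of squares is

$$\mathrm{RSS}(B)=|y-X\,\mathrm{vec}(B)|^2=\mathrm{RSS}(\hat B)+\langle B-\hat B,G(B-\hat B)\rangle .$$

A *generalized ridge (GR) fit* (Hoerl & Kennard, 1970) is the minimizer of

$$\mathrm{RSS}(B)+\langle B,\Theta B\rangle-2\langle C,B\rangle, \tag{1.1}$$

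where the ridge matrix $\Theta$ is a positive semidefinite $d\times d$ matrix and $C\in\mathbb R^d$. It is found by solving one linear system. The *nuclear-norm (NN) estimator*, which applies the Lasso penalty to the singular values, minimizes

$$\mathrm{PRSS}(B)=\mathrm{RSS}(B)+2\lambda\|B\|_*\qquad(\lambda>0). \tag{1.2}$$

Ohishi *et al.* (2019) proved that, for orthogonal explanatory variables, the adaptive-Lasso of Zou (2006) with weights $1/|\hat\beta_j|$ and the GR estimator agree once both are tuned by a model selection criterion. Ohishi (2021) studied the corresponding relation for a coefficient matrix. The first paper ends by suggesting that, for general explanatory variables too, the sparse estimator might be obtained easily through the GR estimator. The quantitative form of this question is how many GR fits are required.

Upper bounds come from iteratively reweighted least squares. Building on Christiano *et al.* (2011), Chin *et al.* (2013) solved Lasso-type problems with $k$ terms to fixed accuracy by about $k^{1/3}$ weighted least-squares fits. Ene & Vladu (2019) and Carmon *et al.* (2020) improved the dependence on the accuracy in $\ell_1$ or $\ell_\infty$ regression, with the same exponent $1/3$. Reweighting for matrices was studied by Fornasier *et al.* (2011), Mohan & Fazel (2012) and Kümmerle & Sigl (2018).

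Lower bounds are known for other oracles. These include matrix–vector products (Simchowitz *et al.*, 2018; Dereziński *et al.*, 2026), and ball and proximal oracles for general convex functions (Carmon *et al.*, 2020; Adil *et al.*, 2024). Adil *et al.* (2024) point out that their bounds do not imply that the resulting regression algorithms are optimal. The difficulty with a GR fit is that it is global: it inverts $G+\Theta$ exactly, for an adaptively chosen $\Theta$. We know of no published lower bound that matches the exponent $1/3$.

In this paper, we show that $1/3$ is the true exponent for (1.2) when $p=2k^{100}$. The lower bound covers the following class.

**Definition 1.** *A procedure with $N$ calls is given $k,p,\lambda,\hat B$ and $\mathrm{RSS}(\hat B)$. Each call returns either the exact minimizer of (1.1) for a chosen $(\Theta,C)$, or the exact gradient of RSS at a chosen point. The choices and the output $\tilde B$ are arbitrary measurable functions of the given information, the earlier answers and a random seed. There is no other access to $X$ or $y$.*

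Section 2 gives the upper bound. Section 3 constructs a random design and gives the lower bound. All proofs are collected in the Appendix.

## 2. Approximation of the NN Estimator by GR Fits

After dividing $y$ and $X$ by $\sqrt\lambda$, we may take $\lambda=1$. Suppose that a positive number $M\ge\min\mathrm{PRSS}$ and an accuracy $\varepsilon\in(0,1]$ are given, and put

$$\ell=\log(k+p+1),\qquad \eta=\min\{\varepsilon/16,\ (\ell/(k\varepsilon))^{1/3}\},\qquad \phi=M\ell/(\eta k).$$

For $Z\in\mathbb R^{k\times p}$, let $\mathcal D(Z)=\begin{pmatrix}O&Z\\Z'&O\end{pmatrix}$. Superscripts denote the corresponding blocks of a matrix of order $k+p$. Start from $\bar Z_1=O$, and repeat the following steps for $t=1,2,\ldots$.

1. Put $E_t=\exp\{\eta\sum_{s<t}\theta_s(\mathcal D(Z_s)-I)\}$ and $W_t=ME_t/(1+\operatorname{tr}E_t)$.
2. Define the positive definite operator $\mathcal K_tZ=4\eta(W_t^{11}Z+ZW_t^{22})+\phi Z$ and the center $B_t^0=2W_t^{12}-\phi\bar Z_t$. Compute the GR fit
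$$B_t=\arg\min_B\{\mathrm{RSS}(B)+\langle B-B_t^0,\mathcal K_t^{-1}(B-B_t^0)\rangle\}.$$
3. Put $Z_t=\mathcal K_t^{-1}(B_t-B_t^0)$, $r_t=|Z_t-\bar Z_t|$ and $\theta_t=\min\{1,1/(\eta r_t)\}$. Let $\bar Z_{t+1}$ be the Euclidean projection of $\bar Z_t+\theta_t(Z_t-\bar Z_t)$ onto $\{Z:\|Z\|\le1\}$.

Stop as soon as $\sum_t\theta_t\ge6\ell/(\eta\varepsilon)$, and return $\tilde B=\sum_t\theta_tB_t/\sum_t\theta_t$.

Step 1 is the matrix multiplicative weights rule (Tsuda *et al.*, 2005; Arora & Kale, 2007). Two-sided weights as in Step 2 appear in Kümmerle & Sigl (2018), and the damping in Step 3 follows an idea of Carmon *et al.* (2022). The guarantee below has the form of the vector bound of Ene & Vladu (2019) (see Appendix A.1 for the proof).

**Theorem 1.** *For every data set with $\min\mathrm{PRSS}\le M$, the procedure stops after at most*

$$13\,k^{1/3}(\ell/\varepsilon)^{2/3}+97\,\ell/\varepsilon^2$$

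*GR fits, and $\mathrm{PRSS}(\tilde B)\le\min\mathrm{PRSS}+\varepsilon M$.*

## 3. Lower Bound on the Number of GR Fits

From now on, $k$ is sufficiently large, and

$$p=2k^{100},\qquad \tau=p^{-1/2},\qquad \delta=k^{-1/10},\qquad h=1000,\qquad T\le k^{1/3}.$$

The constants in $O(\cdot)$ are absolute, as is $c>0$, which may change between occurrences. The orthogonal projector onto a subspace $\mathcal U$ is $P_{\mathcal U}$.

We first construct the design. For $j=1,\ldots,T$, the *$j$th link* is a triple $(a_j,b_j,f_j)$. Here $a_j$ is uniform on the unit sphere of $\mathbb R^k$, $b_j\sim N(0,I_p/p)$ and $f_j\sim N(0,I_d/d)$, all independently. Put $e_j=a_jb_j'$ and

$$g_j^-=e_j\cos\alpha_j-f_j\sin\alpha_j,\qquad g_j^+=e_j\sin\alpha_j+f_j\cos\alpha_j,$$

where $\alpha_j=\pi/4$ for $j<T$ and $\alpha_T=\arcsin(k^{-1/2})$. With $g_0^+=k^{-1/2}(I_k,O)$, define

$$v_i=(g_i^++g_{i+1}^-)/\sqrt2,\qquad Y=(v_0,\ldots,v_{T-1})\in\mathbb R^{d\times T}.$$

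Given the links, let $V$ be uniformly distributed among the $d/2$-dimensional subspaces that contain every $v_i$, and put $R=P_V-P_{V^\perp}$. The data are chosen so that

$$G=P_V+kP_{V^\perp},\qquad \hat B=g_0^+,\qquad \mathrm{RSS}(\hat B)=0,\qquad\lambda=1. \tag{3.1}$$

Subtracting $\sqrt2\sum_iv_i\in V$ from $\hat B$ cancels the full-rank matrices $f_1,\dots,f_{T-1}$ and leaves a matrix of nuclear norm $O(T)$. We will show that one call advances only boundedly many links along this chain. The use of a hidden chain goes back to Nemirovski & Yudin (1983). The new task is to show that an exact linear solve, with an arbitrary ridge matrix, cannot see far along it.

The first lemma puts all calls into one form and removes the part of a call that is already known (see Appendix A.2 for the proof).

**Lemma 1.** (i) *The answer to any call can be computed from $(m,Rm)$, where $m=(I-SR)^{-1}x$. Here the query $(S,x)$ is determined by the call, $S$ is symmetric, $\operatorname{tr}S=0$ and $\|S\|\le1-1/k$.*

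(ii) *Let $\mathcal U$ be an $R$-invariant subspace, and let $\Pi$ be the projection onto $\mathcal U^\perp$ along $(I-SR)\mathcal U$. Define the reduction of $(S,x)$ modulo $\mathcal U$ by $\tilde S=\Pi SP_{\mathcal U^\perp}$ and $\tilde x=\Pi x$. Then $\tilde S$ is symmetric, $\|\tilde S\|\le\|S\|$, and the range of $\tilde S-S$ lies in $\mathcal U+S\mathcal U$. Moreover, $(m,Rm)$ can be computed from the restriction of $R$ to $\mathcal U$ and from $(\tilde m,R\tilde m)$, where $\tilde m=(I-\tilde SR)^{-1}\tilde x\in\mathcal U^\perp$.*

We fix the random seed and give the procedure additional information. At each moment it knows links $1,\ldots,J$, and orthonormal vectors $u_1,\ldots,u_t\in V$ and $w_1,\ldots,w_t\in V^\perp$. We call this information the *history*. Initially $J=t=0$. Let

$$\mathcal U_i=\operatorname{span}\{v_0,\ldots,v_{i-1},u_1,\ldots,u_t,w_1,\ldots,w_t\}.$$

Once a query $(S,x)$ has been chosen, a *round* proceeds as follows.

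1. The links up to $J+2h$ are revealed, and the query is reduced modulo $\mathcal U_{J+2h}$ to $(\tilde S,\tilde x)$.
2. If $\tilde x\ne0$, the normalizations of $P_V\tilde m$ and $P_{V^\perp}\tilde m$, which are almost surely nonzero, are revealed as $u_{t+1}$ and $w_{t+1}$. We then write $\tilde S_{t+1}=\tilde S$.
3. The links up to $J+3h$ are revealed, and $J$ and $t$ are updated.

By Lemma 1, the history determines all answers to the original calls. The conditional distributions have the following exact form (see Appendix A.3 for the proof).

**Lemma 2.** *Let $\Phi(V)=\prod_{s\le t}|\det(I-\tilde S_sR)|$.*

(i) *Given the history and all links, $V$ has a density proportional to $\Phi$ with respect to the uniform law on the $d/2$-dimensional subspaces that contain all $v_i$ and $u_s$ and are orthogonal to all $w_s$.*

(ii) *Let $\Psi(Y)$ be the mean of $\Phi$ under that uniform law. Given the history, the law of the unrevealed links is proportional to their prior law multiplied by*

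$$\Psi(Y)\,\Delta(Y)\prod_{s\le t}\prod_{i=J}^{T-1}\mathrm{Dirac}(\langle w_s,v_i\rangle).$$

*Here, with $\Xi=(\langle u_s,v_i\rangle)\in\mathbb R^{t\times T}$,*

$$\Delta(Y)=\det(Y'Y)^{t/2}\det\{I_t-\Xi(Y'Y)^{-1}\Xi'\}^{-(d-2t)/4}.$$

Next we describe the situation in which the unrevealed links are still hidden. Put $m_s=(u_s+w_s)/\sqrt2$ and $o_s=(u_s-w_s)/\sqrt2$, regarded as $k\times p$ matrices.

**Definition 2.** *The state, consisting of the history and the links, is regular if the following conditions hold.*

(C1) *The Gram matrix of $g_0^+,g_1^\pm,\ldots,g_T^\pm$ differs entrywise from the identity by at most $k^8\tau$.*

(C2) *$|\langle m_s,g\rangle|$ and $|\langle o_s,g\rangle|$ are at most $k^8\tau$ for all $s\le t$ and $g\in\{v_0,\ldots,v_{T-1},g_J^+\}\cup\{g_j^\pm:j>J\}$.*

(C3) *$\|k\,o_so_r'-1_{\{s=r\}}I_k\|\le k^8\tau$ for all $r,s\le t$.*

(C4) *For each $j>J$, the $t\times t$ matrix $\gamma_j=(k\,a_j'm_so_r'a_j)_{s,r}$ satisfies $\|\gamma_j\|\le\delta$.*

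Revealing further links preserves regularity. The next lemma is the central step. It says that, in a regular state, little is known about any one distant link (see Appendix A.4 for the proof).

**Lemma 3.** *Let $J+h\le j\le T$. For almost every history under which regularity has positive probability, there is a probability measure $Q$ such that*

$$P(\text{regular},\,E\mid\text{history})\le\exp\{O(k^{1/3}\log k)\}\,Q(E)$$

*for every event $E$ concerning the links. Under $Q$, the density of $a_j$ with respect to the uniform law is at most 2. Also, on an extension of the probability space, there is a pair $(b^\circ,f^\circ)$ that has the prior law of $(b_j,f_j)$, is independent of $a_j$ and the other links, and satisfies*

$$Q(|b_j-b^\circ|+|f_j-f^\circ|>k^2\tau)\le e^{-k^2/4}.$$

Lemma 3 allows us to carry regularity through a round (see Appendix A.5 for the proof).

**Lemma 4.** *If $J+3h<T$, the probability that the state is regular before a round and not regular after it is at most $\exp(-ck^{2/5})$.*

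Our main theorem follows (see Appendix A.6 for the proof).

**Theorem 2.** *Let $k$ be sufficiently large, $p=2k^{100}$, $1\le N\le k^{1/3}/7000$ and $T=3h(N+1)+1$. For the random data (3.1) and any randomized procedure with $N$ calls, with probability at least $1-\exp(-k^{1/3})$,*

$$\min_B\mathrm{PRSS}(B)\le6T\qquad\text{and}\qquad\mathrm{PRSS}(\tilde B)\ge\frac1{100}\sqrt{k/T}.$$

*On this event, the output misses the minimum by a factor of at least $c\,k^{1/2}N^{-3/2}$.*

All singular values $\sigma_j(\hat B)$ in (3.1) are equal. After rescaling $\lambda$, Theorem 2 therefore also applies to the adaptive penalty $2\lambda\sum_j\sigma_j(B)/\sigma_j(\hat B)$, which is the matrix counterpart of the penalty in Ohishi *et al.* (2019) (cf. Chen *et al.*, 2013).

Finally, let $N^*(k,\varepsilon)$ be the least $N$ with the following property for $p=2k^{100}$. Some randomized procedure with $N$ calls, given $M$, achieves $\mathrm{PRSS}(\tilde B)\le\min\mathrm{PRSS}+\varepsilon M$ with probability at least $1/2$ on every data set with $\min\mathrm{PRSS}\le M$. If $T<(k/1200^2)^{1/3}$ and $M=6T$, the event in Theorem 2 gives $\min\mathrm{PRSS}\le M$ and $\mathrm{PRSS}(\tilde B)>2M$. Together with Theorem 1, this yields the following result.

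**Theorem 3.** *For each $\varepsilon\in(0,1]$, there is a constant $C_\varepsilon$ such that, for $p=2k^{100}$ and all sufficiently large $k$,*

$$c\,k^{1/3}\le N^*(k,\varepsilon)\le C_\varepsilon\,k^{1/3}(\log k)^{2/3}.$$

## 4. Conclusion

If $G$ is a multiple of the identity, the NN estimator is obtained by thresholding the singular values of a single least-squares fit. For general explanatory variables and $p=2k^{100}$, we have shown that a fixed accuracy takes $k^{1/3}$ GR fits, up to a factor of $(\log k)^{2/3}$. Neither randomization, nor non-diagonal ridge matrices, nor unlimited processing of the exact fits lowers the exponent.

The lower bound has three limitations. It is a worst-case asymptotic statement, and the exponent 100 and the constants have not been optimized. It does not cover methods that read other information about $X$, such as exact traces of hat matrices. It also relies on the hidden directions $a_j$, so it does not determine the randomized complexity of the adaptive-Lasso for a coefficient vector.

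## References

Adil, D., Bullins, B., Jambulapati, A. & Sidford, A. (2024). Convex optimization with $p$-norm oracles. arXiv:2410.24158.

Arora, S. & Kale, S. (2007). A combinatorial, primal-dual approach to semidefinite programs. *Proc. 39th STOC*, 227–236.

Carmon, Y., Hausler, D., Jambulapati, A., Jin, Y. & Sidford, A. (2022). Optimal and adaptive Monteiro–Svaiter acceleration. *Adv. Neural Inf. Process. Syst.*, **35**.

Carmon, Y., Jambulapati, A., Jiang, Q., Jin, Y., Lee, Y. T., Sidford, A. & Tian, K. (2020). Acceleration with a ball optimization oracle. *Adv. Neural Inf. Process. Syst.*, **33**.

Chen, K., Dong, H. & Chan, K.-S. (2013). Reduced rank regression via adaptive nuclear norm penalization. *Biometrika*, **100**, 901–920.

Chin, H. H., Mądry, A., Miller, G. L. & Peng, R. (2013). Runtime guarantees for regression problems. *Proc. 4th ITCS*, 269–282.

Christiano, P., Kelner, J. A., Mądry, A., Spielman, D. A. & Teng, S.-H. (2011). Electrical flows, Laplacian systems, and faster approximation of maximum flow in undirected graphs. *Proc. 43rd STOC*, 273–282.

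Dereziński, M., Epperly, E. N. & Meyer, R. A. (2026). The matrix-vector complexity of $Ax=b$. arXiv:2602.04842.

Ene, A. & Vladu, A. (2019). Improved convergence for $\ell_\infty$ and $\ell_1$ regression via iteratively reweighted least squares. arXiv:1902.06391.

Fornasier, M., Rauhut, H. & Ward, R. (2011). Low-rank matrix recovery via iteratively reweighted least squares minimization. *SIAM J. Optim.*, **21**, 1614–1640.

Hoerl, A. E. & Kennard, R. W. (1970). Ridge regression: biased estimation for nonorthogonal problems. *Technometrics*, **12**, 55–67.

Kümmerle, C. & Sigl, J. (2018). Harmonic mean iteratively reweighted least squares for low-rank matrix recovery. *J. Mach. Learn. Res.*, **19**.

Meckes, E. S. (2019). *The Random Matrix Theory of the Classical Compact Groups*. Cambridge University Press.

Mohan, K. & Fazel, M. (2012). Iterative reweighted algorithms for matrix rank minimization. *J. Mach. Learn. Res.*, **13**, 3441–3473.

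Nemirovski, A. S. & Yudin, D. B. (1983). *Problem Complexity and Method Efficiency in Optimization*. Wiley.

Ohishi, M. (2021). Ridge parameters optimization based on minimizing model selection criterion in multivariate generalized ridge regression. *Hiroshima Math. J.*, **51**, 177–226.

Ohishi, M., Yanagihara, H. & Kawano, S. (2019). Equivalence between adaptive-Lasso and generalized ridge estimators in linear regression with orthogonal explanatory variables after optimizing regularization parameters. TR-No. 19-05, Hiroshima Statistical Research Group.

Rudelson, M. & Vershynin, R. (2013). Hanson–Wright inequality and sub-Gaussian concentration. *Electron. Commun. Probab.*, **18**, no. 82.

Schneider, R. & Weil, W. (2008). *Stochastic and Integral Geometry*. Springer.

Simchowitz, M., El Alaoui, A. & Recht, B. (2018). Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. *Proc. 50th STOC*, 1249–1259.

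Tsuda, K., Rätsch, G. & Warmuth, M. K. (2005). Matrix exponentiated gradient updates for on-line learning and Bregman projection. *J. Mach. Learn. Res.*, **6**, 995–1018.

Zou, H. (2006). The adaptive lasso and its oracle properties. *J. Amer. Statist. Assoc.*, **101**, 1418–1429.

## Appendix

### A.1. Proof of Theorem 1

Let $B^*$ be the NN estimator. Its singular value decomposition gives $W^*\succeq O$ with $2W^{*12}=B^*$ and $\operatorname{tr}W^*=\|B^*\|_*\le M$.

Put $A_t=\theta_t(\mathcal D(Z_t)-I)$. Since $\|Z_t\|\le1+r_t$, we have $\eta A_t\preceq I$. The Golden–Thompson inequality and $e^x\le1+x+x^2$ $(x\le1)$ give

$$1+\operatorname{tr}E_{t+1}\le(1+\operatorname{tr}E_t)\{1+\langle W_t,\eta A_t+\eta^2A_t^2\rangle/M\}.$$

On the other hand, $\log(1+\operatorname{tr}E_{t+1})\ge\eta\sum_{s\le t}\langle W^*,A_s\rangle/M$. Using $A_t^2\preceq2\theta_t(\mathcal D(Z_t)^2+I)$, we obtain

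$$\sum_t\langle W^*-W_t,A_t\rangle\le\frac{M\ell}\eta+2\eta\sum_t\theta_t\{\langle W_t,\mathcal D(Z_t)^2\rangle+M\}. \tag{A.1}$$

Fix $Z$ with $\|Z\|\le1$, and let $\psi_t=\mathrm{RSS}(B_t)+2\langle Z,B_t\rangle-\mathrm{PRSS}(B^*)$. As $\nabla\mathrm{RSS}(B_t)=-2Z_t$, convexity gives

$$\psi_t/2\le\langle W^*,\mathcal D(Z_t)-I\rangle+\langle Z-Z_t,B_t\rangle .$$

Now $B_t=2W_t^{12}+4\eta(W_t^{11}Z_t+Z_tW_t^{22})+\phi(Z_t-\bar Z_t)$. The three terms satisfy

$$\begin{aligned}
\langle Z-Z_t,2W_t^{12}\rangle&\le-\langle W_t,\mathcal D(Z_t)-I\rangle,\\
2\langle Z-Z_t,W_t^{11}Z_t+Z_tW_t^{22}\rangle&\le M-\langle W_t,\mathcal D(Z_t)^2\rangle,\\
2\theta_t\langle Z-Z_t,Z_t-\bar Z_t\rangle&\le|Z-\bar Z_t|^2-|Z-\bar Z_{t+1}|^2-\theta_tr_t^2 .
\end{aligned}$$

The second line uses the convexity of $Z\mapsto\langle W_t,\mathcal D(Z)^2\rangle$, and the third uses that the projection does not increase the distance to $Z$. Summing, and applying (A.1) and $|Z|^2\le k$, we get

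$$\sum_t\theta_t\psi_t+\phi\sum_t\theta_tr_t^2\le\frac{3M\ell}\eta+\frac{\varepsilon M}2\sum_t\theta_t . \tag{A.2}$$

At the stopping time, the right-hand side is at most $\varepsilon M\sum_t\theta_t$. Convexity and maximization over $Z$ prove the accuracy claim.

For $Z=-\nabla\mathrm{RSS}(B^*)/2$, which is a subgradient of the nuclear norm at $B^*$, every $\psi_t$ is nonnegative. Up to the stopping time, $\sum_t\theta_t\le6\ell/(\eta\varepsilon)+1$, so (A.2) gives $\sum_t\theta_tr_t^2\le7k$. A step with $\theta_t<1$ has $\theta_tr_t^2\ge\eta^{-2}$. The number of steps is therefore at most $7k\eta^2+6\ell/(\eta\varepsilon)+1$, which is within the stated bound. ∎

### A.2. Proof of Lemma 1

A gradient call at $B$ corresponds to $S=O$ and $x=B-\hat B$.

For a GR fit, write $B-\hat B=u+w$ with $u\in V$ and $w\in V^\perp$. The normal equation is $u+Dw=x_0$, where

$$D=(\Theta+I)^{-1}(\Theta+kI),\qquad x_0=(\Theta+I)^{-1}(C-\Theta\hat B).$$

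Since $I\preceq D\preceq kI$, some $\mu\in[1,k]$ makes $S=(D-\mu I)(D+\mu I)^{-1}$ traceless, and then $\|S\|\le(k-1)/(k+1)$. The vector $m=u+\mu w$ satisfies $Rm=u-\mu w$ and $(I-SR)m=2\mu(D+\mu I)^{-1}x_0$. This proves (i).

The projection $\Pi$ exists because $\langle z,(I-SR)z\rangle>0$ for $z\ne0$. In blocks with respect to $\mathcal U\oplus\mathcal U^\perp$, the only nonzero block of $\tilde S$ is $S_{22}+S_{21}(R_{11}-S_{11})^{-1}S_{12}$. This gives the symmetry and the claim about the range.

For $o\in\mathcal U^\perp$, there is $z\in\mathcal U$ with $\tilde So+z=S(o+Rz)$. Hence $|\tilde So|^2+|z|^2\le\|S\|^2(|o|^2+|z|^2)$, and so $\|\tilde S\|\le\|S\|$.

Applying $\Pi$ to $(I-SR)m=x$ shows that $P_{\mathcal U^\perp}m=\tilde m$. Then $P_{\mathcal U}m$ is the unique $z\in\mathcal U$ with $(I-SR)z=x-\tilde m+SR\tilde m$. ∎

### A.3. Proof of Lemma 2

We use two facts about a uniformly distributed $n_1$-dimensional subspace $V$ of $\mathbb R^{n_2}$.

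The first is the linear Blaschke–Petkantschin formula (Schneider & Weil, 2008, Theorem 7.2.1, applied in $V$ and in $\mathbb R^{n_2}$). For $r\le n_1$ and $F\ge0$,

$$E\int_{V^r}F(V,Y)\,dY=\text{const}\int_{\mathbb R^{n_2\times r}}\det(Y'Y)^{-(n_2-n_1)/2}E_Y[F(V,Y)]\,dY, \tag{A.3}$$

where $E_Y$ averages uniformly over the subspaces containing the columns of $Y$.

The second is a formula of Kac–Rice type. Let $\|S\|<1$, $x\ne0$ and $m=(I-SR)^{-1}x$. Then, given $(m,Rm)$, the law of $V$ is the uniform law on the compatible subspaces, reweighted by $\chi(V)=|\det(I-SR)|$.

To prove it, let $F(V)$ be continuous and let $\bar F(m,Rm)$ be its uniform average over the compatible subspaces. Let $\psi(m,Rm)$ be continuous with compact support in $\{m\pm Rm\ne0\}$. For continuous compactly supported $\varphi$, the substitution $x=(I-SR)m$ gives

$$\int\varphi(x)\,E[\psi\,(F-\bar F)/\chi]\,dx=\int E[\varphi(m-SRm)\,\psi\,(F-\bar F)]\,dm=0 .$$

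The last equality holds because, for fixed $m$, rotation invariance makes $V$ uniform given $Rm$. The expectation on the left is continuous in $x$, so it vanishes for every $x$. This is the assertion.

Now let $P_0$ be the reference model in which the $v_i$ are independent standard Gaussian vectors, independent of all $(a_j,b_j)$, and $V$ is drawn given $Y$ as before. Given the $(a_j,b_j)$, the map $(f_1,\ldots,f_T)\mapsto Y$ is a triangular affine bijection. Thus the true model has a density with respect to $P_0$, namely the ratio of the two conditional densities of $Y$.

We claim that, under $P_0$ and given the history, $V$ has density proportional to $\Phi$ on the subspaces that contain $v_0,\ldots,v_{J-1}$ and the $u_s$ and are orthogonal to the $w_s$. This follows by induction. An answer is handled by the second fact, applied in the orthogonal complement of the known vectors. A newly revealed $v_i$ is handled by the invariance of the unweighted law under rotations of that complement. Revealing all remaining $v_i$ proves (i), since the density between the two models does not involve $V$.

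By (A.3), under $P_0$ the conditional density of $Y$ on $V^T$ is proportional to the standard Gaussian density times $\det(Y'Y)^{d/4}$. Multiply by the density between the two models. Then integrate out $V$ by applying (A.3) in $\mathcal U_J^\perp$, in which $V\cap\mathcal U_J^\perp$ has codimension $d/2-t$. This restricts the unrevealed $v_i$ to the orthogonal complement of the $w_s$, and produces the factor

$$\Psi(Y)\,\det\mathrm{Gram}(v_0,\ldots,v_{T-1},u_1,\ldots,u_t)^{-(d-2t)/4},$$

up to a constant depending only on the history. The Schur complement formula gives (ii). ∎

### A.4. Proof of Lemma 3

We use Gaussian tail bounds and the Hanson–Wright inequality (Rudelson & Vershynin, 2013): for a standard Gaussian vector $g$,

$$P(|g'Ag-\operatorname{tr}A|>x)\le2\exp(-c\min\{x^2/|A|^2,\ x/\|A\|\}).$$

Writing $a=g/|g|$ for $a$ uniform on the sphere of $\mathbb R^k$, we obtain

$$P(|a'Aa|>\delta/8)\le\exp(-ck^{2/5})\qquad\text{if }\operatorname{tr}A=0,\ |A|\le2\sqrt k. \tag{A.4}$$

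Suppose that (C3) holds. Let $\mathcal O=\operatorname{span}\{o_s\}$, and let $\mathcal M\perp\mathcal O$ be a subspace of dimension at most $t+1$. A unit vector $o\in\mathcal O$ has $\|o\|\le2/\sqrt k$, so (A.4) applies to $A=kzo'$ for each unit $z\in\mathcal M$. A union bound over $1/4$-nets, which have at most $9^{2t+1}$ pairs, gives

$$P\Big(\sup_{z\in\mathcal M,\,o\in\mathcal O,\ |z|=|o|=1}|k\,a'zo'a|>\delta/4\Big)\le\exp(-ck^{2/5}). \tag{A.5}$$

**Step 1: a window of links.** If $t=0$, we take $Q$ to be the prior law of the unrevealed links, so let $t\ge1$. Put $\mathcal I=\{i\le T:|i-j|<h\}$. Condition on the history, the links outside $\mathcal I$, and the $a_i$ with $i\in\mathcal I\setminus\{j\}$. It suffices to consider values compatible with regularity and to construct $Q$ conditionally on them; we then average $Q$ over these values.

Call $a_j$ *admissible* if $\|\gamma_j\|\le\delta$. By (A.5), this has prior probability at least $1/2$. We fix an admissible $a_j$ in Steps 2 and 3.

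The remaining variables enter only those $v_i$ for which $i$ or $i+1$ lies in $\mathcal I$. Call such an index an *end* if exactly one of $i,i+1$ lies in $\mathcal I$, and *interior* otherwise. There are at most two ends, and each is at distance at least $h-1$ from $j$.

**Step 2: coordinates.** For $g\in\mathbb R^d$, let $o[g]=\sqrt d\,(\langle g,o_s\rangle)_{s\le t}$, and define $m[g]$ in the same way. For $i\in\mathcal I$, the prior covariance of $o[e_i]$ is $\Gamma_i=I+O(k^9\tau)$ by (C3). The covariance between $m[e_i]$ and $o[e_i]$ is $\gamma_i$. Hence we can choose $2t$ orthonormal coordinates $(\xi_i,\bar\xi_i)$ of $\sqrt p\,b_i$ such that

$$o[e_i]=\Gamma_i^{1/2}\xi_i,\qquad m[e_i]=\gamma_i\Gamma_i^{-1/2}\xi_i+H_i\bar\xi_i,\qquad\|H_i\|\le\sqrt k .$$

We call $\xi_i,\bar\xi_i,o[f_i],m[f_i]$ the *special coordinates*. Under the prior, they are independent standard Gaussian vectors, independent of the remaining components of $b_i$ and $f_i$.

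Form $\xi_i^\pm$ from $(\xi_i,o[f_i])$ by the rotation that forms $g_i^\pm$ from $(e_i,f_i)$. For interior $i$, put $\zeta_i=(\xi_i^++\xi_{i+1}^-)/\sqrt2$. For an end, let $\zeta_i$ be whichever of $\xi_i^+$ and $\xi_{i+1}^-$ belongs to the window. Complete $\zeta$ to an orthogonal transformation $(\zeta,\nu)$ of the special coordinates. Thus $\nu$ consists of the blocks $(\xi_i^+-\xi_{i+1}^-)/\sqrt2$ for interior $i$, the blocks $\bar\xi_i$ and $m[f_i]$, and $\xi_T^+$ if $T\in\mathcal I$. The total dimension is $O(t)$.

The Dirac factors that involve the window impose $o[v_i]=m[v_i]$. Up to fixed scalar multiples, these equations are

$$\zeta=\Lambda\zeta+H\nu+q_0. \tag{A.6}$$

Here $\Lambda$ and $H$ connect only blocks whose indices differ by at most one. By (C3) and (C4), $\|\Lambda\|=O(\delta)$ and $\|H\|=O(\sqrt k)$. The vector $q_0$ is supported on the ends, and $|q_0|\le k^9$ by (C2). Only block rows $j-1$ and $j$ of (A.6) depend on $a_j$. The Neumann series shows that

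$$\|[(I-\Lambda)^{-1}]_{il}\|=O(\delta^{|i-l|}). \tag{A.7}$$

**Step 3: a Gaussian integral.** Let $\Omega$ be the event that (C1) holds with $k^{11}\tau$ in place of $k^8\tau$, and that $|\xi_i|,|o[f_i]|\le k^{11}$ for all $i\in\mathcal I$. Regularity implies $\Omega$.

On $\Omega$ and under the constraints, $\sqrt d\,\langle u_s,v_i\rangle=\sqrt2\,o[v_i]_s$. Therefore $d|\Xi|^2=O(k^{22})$, while $\|Y'Y-I\|\le k^{12}\tau$. Since $\tau\le k^{-50}$, expanding the determinants gives

$$\log\Delta=\frac d4|\Xi|^2+o(1)=\text{const}+\frac12\sum_{\text{interior}}|\zeta_i|^2+\frac14\sum_{\text{ends}}|\zeta_i+q_{1,i}|^2+o(1). \tag{A.8}$$

Here $q_{1,i}$ is $o[g_i^+]$ or $o[g_{i+1}^-]$, whichever lies outside the window. The constant does not depend on the remaining variables.

Consider the prior law of the $(b_i,f_i)$, $i\in\mathcal I$, multiplied by the Dirac factors and by the exponential of the two sums in (A.8). The first sum exactly cancels the prior density of the interior $\zeta_i$. At an end, the combined exponent is $-|\zeta_i-q_{1,i}|^2/4$ plus a constant. Eliminating $\zeta$ by (A.6) therefore leaves the density

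$$|\det(I-\Lambda)|^{-1}\exp\{-|\nu|^2/2-|L\nu+q_2|^2/4\},$$

up to a factor independent of $a_j$. Here $L\nu+q_2$ consists of the end blocks of $(I-\Lambda)^{-1}(H\nu+q_0)$, minus $q_1$. Thus $\|L\|=O(\sqrt k)$ and $|q_2|=O(k^9)$. The total mass is proportional to

$$\mathcal Z(a_j)=|\det(I-\Lambda)|^{-1}\det(I+LL'/2)^{-1/2}\exp\{-q_2'(I+LL'/2)^{-1}q_2/4\}.$$

The logarithms of both determinants are $O(t\log k)$. By (A.7), changing $a_j$ to another admissible value changes $L$ and $q_2$ by $O(k^9\delta^{h-1})$, so the last exponent changes by $o(1)$. Hence, over admissible values,

$$\sup\mathcal Z/\inf\mathcal Z\le\exp\{O(t\log k)\}. \tag{A.9}$$

Define $Q$ by drawing $a_j$ uniformly from the admissible set, and then drawing the $(b_i,f_i)$ from the normalization of this Gaussian measure. Given $a_j$, the vector $\nu$ has covariance at most $I$ and mean

$$\bar\nu=-L'(I+LL'/2)^{-1}q_2/2,\qquad|\bar\nu|=O(k^9).$$

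By (A.7), the blocks of $\bar\nu$ at distance at least $h/2$ from the ends have norm at most $k^{-30}$. Applying (A.7) once more in (A.6) shows that the special coordinates of link $j$ have mean $o(1)$.

Except with probability $e^{-k^2/3}$, we have $|\nu-\bar\nu|\le k$. The special coordinates are then $O(k^{3/2})$ for link $j$, and $O(k^{10})$ for every link in the window. Replacing all of them by fresh standard Gaussian variables produces pairs $(b_i^\circ,f_i^\circ)$ with the prior law. The pair for link $j$ is independent of $a_j$ and the other links. This proves the stated coupling. The same replacement shows that $Q(\Omega)\ge1/2$.

**Step 4: the factor $\Psi$.** Two configurations in $\Omega$ differ in at most $2h$ columns of $Y$. Their subspaces $\operatorname{span}\{v_i,u_s\}$ are therefore related by an orthogonal map $U$ that fixes the $w_s$ and has $\operatorname{rank}(U-I)\le4h$. This map couples the two uniform laws in Lemma 2, with $\operatorname{rank}(URU'-R)\le8h$.

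All singular values of $I-\tilde S_sR$ lie in $[1/k,2]$. A change of rank at most $8h$ thus alters each determinant in $\Phi$ by a factor of at most $(2k)^{8h}$. So $\Psi$ varies on $\Omega$ by a factor of at most $\exp\{O(t\log k)\}$.

Together with (A.8) and (A.9), this shows that, on $\Omega\cap\{a_j\text{ admissible}\}$, the posterior density with respect to $Q$ varies by a factor of at most $\exp\{O(t\log k)\}$. Its infimum there is at most 2, because $Q(\Omega)\ge1/2$. Since $t\le k^{1/3}$, the lemma follows. ∎

### A.5. Proof of Lemma 4

In this proof, $J$ and $t$ keep their values from the start of the round, and we work on the event that the state was then regular. Let $\Sigma_l$ be the operator $B\mapsto k\,a_la_l'B$.

**Step 1: distant links are typical.** For $l\ge J+h$, put

$$\mathcal L_l=\operatorname{span}\{x,\ g_{l-1}^+,\ Sg_{l-1}^+\}+\mathcal U_{l-1}+S\,\mathcal U_{l-1}.$$

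This space has dimension at most $k$, and it is determined by the history and the links before $l$. Outside an event of probability $\exp(-ck^{2/5})$, for all $l\ge J+h$ and $g,\bar g\in\{g_l^+,g_l^-\}$,

$$|P_{\mathcal L_l}g|\le k^3\tau,\qquad|\operatorname{tr}(S\Sigma_l)|/d\le\delta/4,\qquad|\langle g,S\bar g\rangle|\le\delta. \tag{A.10}$$

By Lemma 3, it suffices to verify this under $Q$, because $k^{1/3}\log k=o(k^{2/5})$. The first inequality is a Gaussian tail bound for $(b^\circ,f^\circ)$. For the second, $\operatorname{tr}(S\Sigma_l)/d=a_l'Aa_l$, where $pA$ is the sum of the $p$ diagonal $k\times k$ blocks of $S$. Since $\operatorname{tr}A=0$ and $\|A\|\le1$, (A.4) applies.

For the third, put $e^\circ=a_l(b^\circ)'$. By the Hanson–Wright inequality, $\langle e^\circ,Se^\circ\rangle-a_l'Aa_l$, $\langle e^\circ,Sf^\circ\rangle$ and $\langle f^\circ,Sf^\circ\rangle$ are all $O(k\tau)$, except with probability $e^{-ck^2}$.

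**Step 2: decay along the chain.** If $\tilde x=0$, the round only reveals links, and there is nothing to prove. Assume that $\tilde x\ne0$. Let $(S_i,x_i)$ be the reduction of $(S,x)$ modulo $\mathcal U_i$. Then $x_i\ne0$ for $i\le J+2h$, and $x_i\in\mathcal L_l$ for $l>i$. Put $\beta_i=|\langle x_i,g_i^+\rangle|/|x_i|$.

Fix $i$ with $J+h\le i<J+2h$, and rescale $x$ so that $|x_i|=1$. Let $K=P_{\mathcal U_i^\perp}-S_i$, so that $O\preceq K\preceq2I$. Since $P_{\mathcal U_i^\perp}v_i\in V$, the definition of the reduction gives

$$x_{i+1}=x_i-\kappa Kv_i,\qquad\kappa=\langle x_i,v_i\rangle/\langle v_i,Kv_i\rangle .$$

The symmetric operator $K-(I-S)$ has its range in $\mathcal L_{i+1}$, and $Kg_i^+\in\mathcal L_{i+1}$. Write $g^\pm=g_{i+1}^\pm$. By (C1) and (A.10),

$$\langle g^-,Kg^-\rangle=1+O(\delta),\qquad\langle g^+,Kg^-\rangle=O(\delta),\qquad\langle g^\pm,Kg_i^+\rangle=O(k^3\tau).$$

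It follows that $\langle v_i,Kv_i\rangle\ge1/3$ and $\kappa=O(\beta_i+k^3\tau)$. Moreover,

$$\langle x_{i+1},g^-\rangle=-\kappa\{1+O(\delta)\}/\sqrt2+O(k^3\tau),\qquad\langle x_{i+1},g^+\rangle=O(\delta|\kappa|+k^3\tau).$$

The first relation and the triangle inequality give $|x_{i+1}|\ge\max\{|\kappa|/2-o(1),\,1-3|\kappa|\}\ge1/8$. The second then gives $\beta_{i+1}=O(\delta\beta_i+k^3\tau)$.

Since $\delta^h\le\tau$, we obtain $\beta_{J+2h}=O(k^3\tau)$. From now on, normalize $|\tilde x|=1$. Together with (A.10), we have

$$\langle\tilde x,g\rangle=O(k^3\tau)\qquad\text{for }g\in\{g_{J+2h}^+\}\cup\{g_l^\pm:l>J+2h\}. \tag{A.11}$$

The vectors spanning $\mathcal U_T$ are nearly orthonormal, so in particular $|P_{\mathcal U_T}\tilde x|\le k^4\tau$.

**Step 3: the reduced vector.** Once the links up to $J+2h$ are revealed, $\tilde x$ is determined by the history. Apply Lemma 3 at that moment, together with (A.5) for $\mathcal M=\operatorname{span}\{m_1,\ldots,m_t,\tilde x\}$. Outside an event of probability $\exp(-ck^{2/5})$,

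$$|\langle z,\Sigma_lo\rangle|\le\delta|z||o|/4\qquad(z\in\mathcal M,\ o\in\mathcal O,\ l>J+3h). \tag{A.12}$$

**Step 4: the answer under the uniform law.** Condition on the history and all links. Suppose for the moment that $V$ has the uniform law of Lemma 2 (i), without the weight $\Phi$. Then $R$ is a uniformly distributed reflection on $\mathcal U_T^\perp$, with trace $O(T)$. The estimates in this step hold simultaneously, except with probability $e^{-k^4}$, by Gaussian tail bounds and the Hanson–Wright inequality.

Let $\omega_0,\ldots,\omega_{k^2}$ be independent $N(0,I_d/d)$ vectors. Put $z_0=\tilde x$, $z_{i+1}=\tilde S\omega_i$ and $\rho=|\tilde S|/\sqrt d\le1-1/k$. We generate $Rz_0,Rz_1,\ldots$ in turn.

At stage $i$, the reflection is known on an invariant subspace of dimension $O(k^2)$ that contains $\mathcal U_T$. Let $\hat z$ be the direction of the component of $z_i$ orthogonal to this subspace, chosen arbitrarily if that component vanishes. By rotation invariance,

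$$R\hat z=\upsilon\hat z+(1-\upsilon^2)^{1/2}\hat\omega,$$

where $\hat\omega$ is a uniform unit vector orthogonal to the known subspace and to $\hat z$. The variable $(1+\upsilon)/2$ is beta distributed with both parameters $d/4+O(k^2)$, so $|\upsilon|\le k^2\tau$. We take $\hat\omega$ to be the normalized projection of $\omega_i$.

For $i\ge1$, the known subspace lies in the sum of $\operatorname{span}\{\omega_{i-1}\}$ and a subspace of dimension $O(k^2)$ that is independent of $\omega_{i-1}$. Lemma 1 gives $|\operatorname{tr}\tilde S|\le2k$. Hence the projection of $z_i=\tilde S\omega_{i-1}$ on the known subspace is $O(k^2\tau)$. Also $|z_i|=\rho+O(k^2\tau)$. Therefore, in Euclidean norm,

$$Rz_0=\omega_0+O(k^4\tau),\qquad Rz_i=\rho\,\omega_i+O(k^2\tau)\quad(i\ge1).$$

Write $\sum_{i<k^2}\rho^i\omega_i=r\omega$, where $r\ge1$ and $\omega\sim N(0,I_d/d)$. Put $\bar m=\tilde x+r\tilde S\omega$. Since $\rho^{k^2}\le e^{-k}$, summation gives $R\bar m=r\omega+O(k^4\tau)$. Thus $(I-\tilde SR)\bar m=\tilde x+O(k^4\tau)$, and $\tilde m=\bar m+O(k^5\tau)$.

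The vectors $\tilde m$ and $R\tilde m$ have equal norms and are nearly orthogonal. It follows that

$$m_{t+1}=\tilde x/r+\tilde S\omega+O(k^5\tau),\qquad o_{t+1}=\omega+O(k^5\tau). \tag{A.13}$$

The Gaussian vector $\omega$ is independent of the links and of the earlier $m_s,o_s$. So (A.11) and (A.13) give the new instances of (C2) and (C3), with errors $O(k^6\tau)$.

For (C4), take unit vectors $z=\sum_{s\le t+1}\mu_sm_s$ and $o=\sum_{s\le t+1}\pi_so_s$. Put

$$z^\circ=\sum_{s\le t}\mu_sm_s+\mu_{t+1}\tilde x/r\in\mathcal M,\qquad o^\circ=\sum_{s\le t}\pi_so_s\in\mathcal O .$$

Both have norm at most 1. When (A.13) is substituted, the terms linear in $\omega$ are negligible and the quadratic term concentrates at its mean. Uniformly in $z$ and $o$,

$$\langle z,\Sigma_lo\rangle=\langle z^\circ,\Sigma_lo^\circ\rangle+\mu_{t+1}\pi_{t+1}\operatorname{tr}(\tilde S\Sigma_l)/d+O(k^7\tau).$$

Since $\operatorname{rank}(\tilde S-S)\le k$, replacing $\tilde S$ by $S$ changes the trace term by $O(k^2/d)$. By (A.10) and (A.12), the absolute value is at most $\delta$ for every $l>J+3h$. The new state is thus regular.

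**Step 5: restoring the weight.** We use concentration on the rotation group (Meckes, 2019, Chapter 5): if $F$ is $L$-Lipschitz on $SO(n)$ in the Frobenius norm, then $E\exp(F-EF)\le\exp\{O(L^2/n)\}$.

Write $R=UR_0U'$ on $\mathcal U_T^\perp$, with $U$ uniform. As $\|(I-\tilde S_sR)^{-1}\|\le k$, the function $\log\Phi$ is $2tk\sqrt d$-Lipschitz in $U$. Hence

$$E\Phi^2/(E\Phi)^2\le\exp\{O(t^2k^2)\}\le\exp\{O(k^{8/3})\}.$$

By the Cauchy–Schwarz inequality, an event of uniform probability at most $e^{-k^4}$ has probability at most $e^{-k^4/3}$ after weighting by $\Phi$. Adding the exceptional probabilities of Steps 1 and 3 completes the proof. ∎

### A.6. Proof of Theorem 2

Append one gradient call at the output $\tilde B$, so that there are $N+1$ rounds. Initially, regularity means only (C1), which fails with probability at most $e^{-k}$. By Lemma 4, the final state is regular, with $J=T-1$, except with probability $\exp(-ck^{2/5})$.

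For the upper bound on the minimum, take

$$B^\circ=\hat B-\sqrt2\sum_{i=0}^{T-1}v_i=-\sqrt2\sum_{j=1}^{T-1}e_j-g_T^- .$$

By (C1), $\mathrm{RSS}(B^\circ)=2T+o(1)$. Since $\|e_j\|_*=|e_j|$ and $\|f_T\|_*\le\sqrt k\,|f_T|$, we have $\|B^\circ\|_*\le\sqrt2(T-1)+2+o(1)$. Hence $\mathrm{PRSS}(B^\circ)\le6T$.

For the lower bound, put

$$z_0=\sum_{i=0}^{T-1}(g_i^+-g_{i+1}^-),\qquad z=z_0-Rz_0+g_T^-=g_0^++\sqrt2\sum_{j=1}^{T-1}f_j-Rz_0 .$$

By (C1), $|z_0|^2=2T+o(1)$, and the projection of $z_0$ on the span of the $v_i$ is $O(k^9\tau)$. Generate $Rz_0$ given the links, as in Step 4 of Appendix A.5. This gives $Rz_0=|z_0|\,\omega+O(k^9\tau)$, with $\omega\sim N(0,I_d/d)$.

A $k\times p$ matrix with the law of $\omega$ has operator norm at most $2/\sqrt k$, except with probability $e^{-cp}$. Thus, outside a further event of probability $e^{-k}$,

$$\|z\|\le10\sqrt{T/k},\qquad|z|\le5\sqrt T,\qquad\langle z,\hat B\rangle\ge0.9 .$$

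Write $\tilde B-\hat B=u+w$ with $u\in V$ and $w\in V^\perp$. Because of the appended call, $u$ lies in the span of $v_0,\ldots,v_{T-2},u_1,\ldots,u_t$. Since $z_0-Rz_0\in V^\perp$, conditions (C1) and (C2) give

$$|\langle z,u\rangle|=|\langle g_T^-,u\rangle|\le k^9\tau|u|.$$

Let $F=\mathrm{PRSS}(\tilde B)=|u|^2+k|w|^2+2\|\tilde B\|_*$. Then

$$0.9\le\langle z,\tilde B\rangle-\langle z,u\rangle-\langle z,w\rangle\le5F\sqrt{T/k}+k^9\tau\sqrt F+5\sqrt{TF/k}.$$

If $F<\sqrt{k/T}/100$, the right-hand side is at most $0.05+o(1)$, which is impossible.

For large $k$, the exceptional probabilities sum to less than $\exp(-k^{1/3})$, uniformly in the random seed. Averaging over the seed proves the theorem. ∎
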